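# HOW TIGHTLY DO SPECTRAL TAILS CONTROL SID LOG-LOSS? SHARP GWT BOUNDS AND THE VALUE OF ONE SPARE RANK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A semantic ID (SID) turns item prediction into a sequence of softmax predictions. A recent theorem places the best excess log-loss of rank-$r$ heads between $2\epsilon$ and $1/(2\epsilon)$ times a gain-weighted spectral tail, where $\epsilon$ is a floor on the token probabilities. The gap grows at least quadratically with the alphabet, and the lower bound assumes that the optimal predictor also obeys the floor. We strengthen both halves, allowing the tail to be cut at a rank $k$ different from $r$. For $k\ge r$, we remove the assumption on the predictor and find the optimal order of the lower constant. It is $\epsilon^{1/(2\lfloor k/r\rfloor)}$ when the true probabilities lie within a fixed ratio of one another. Without that restriction it is $\epsilon^{3/2}$ at $k=r$, so the original inequality fails if its assumption is dropped. For the upper bound at a fixed ratio, one spare output direction lowers the optimal constant from $\Theta(\epsilon^{-1}/\log^2(1/\epsilon))$ to $\Theta(1)$.

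## 1 INTRODUCTION

A generative recommender selects an item by producing its code one token at a time (Rajput et al., 2023). Each token is drawn from a softmax head of limited rank, so the choice of code affects which item distributions the model can express. Anonymous (2026) proposed the gain-weighted spectral tail (GWT) to measure this effect. Write $W(k)$ for its unnormalized form at diagnostic rank $k$, and $\mathrm{App}_r$ for the best excess log-loss at head rank $r$. Theorem 2 of that paper states

$$2\epsilon\,W(r)\le \mathrm{App}_r\le \frac{W(r)}{2\epsilon}.\tag{1}$$

Both inequalities require true token probabilities of at least $\epsilon$. The first requires the same of an optimal predictor. The second requires the model to realize the spectral projections of the true logits.

With $B$ children at some node, $\epsilon\le1/B$. The two sides of (1) then differ by a factor of at least $B^2/4$, even for nearly uniform laws. The condition on the optimum is also hard to verify without finding that optimum. This paper asks: *How much does the tail alone determine about the loss?*

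We write $\eta$ for a ceiling on the true probabilities, with $\eta=1$ always allowed, and put $\kappa=\eta/\epsilon$. There are three contributions:

- **A lower bound for every predictor.** Theorem 1(a) needs no floor, norm bound or moment condition on the fitted model. Its constant improves each time $k$ reaches a new multiple of $r$.
- **An upper bound independent of the alphabet.** Theorem 1(b) adds one explicit direction to the rank-$k$ projection. The resulting constant depends only on $k$ and $\kappa$.
- **Matching constructions.** Theorem 2 shows that the lower constant has the optimal order in both $\epsilon$ and $\eta$, and that the spare direction is necessary.

Table 1: Constants multiplying $W(k)$ as $\epsilon\to0$, for fixed ranks and fixed $\kappa\ge4$. The last column gives optimal orders for unrestricted rank-$r$ heads.

| Bound on $\mathrm{App}_r$ | Implied by (1) | This paper |
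|---|---|---|
| Lower, $k=r$ | $2\epsilon$, with a fitted floor | $\Theta(\epsilon^{1/2})$ |
| Lower, $k\ge r$ | $2\epsilon$, with a fitted floor | $\Theta(\epsilon^{1/(2\lfloor k/r\rfloor)})$ |
| Upper, $k=r$ | $1/(2\epsilon)$ | $\Theta(\epsilon^{-1}/\log^2(1/\epsilon))$ |
| Upper, $k<r$ | $1/(2\epsilon)$ | $\Theta(1)$ |

## 2 RELATED WORK

**Spectral bounds for softmax heads.** Yang et al. (2018) identified the softmax bottleneck, and Ganea et al. (2019) and Godey et al. (2024) related it to singular values. Our setting, including the gains and parentwise tails, is due to Anonymous (2026). We keep that diagnostic and sharpen its relation to the loss.

**Unbounded fitted logits.** The closest other work is Conangla Planes (2026), on low-rank attention updates. Theorem 3.1 there bounds KL below by $\frac{\epsilon}{2e^2}\min\{\|z\|^2,\|z\|\}$, where $z$ is the centered logit error. That paper also observes that rare contexts obstruct a quadratic bound. Its global spectral lower bounds use fourth-moment conditions, and the gap between their upper and lower constants is of order at least $1/\epsilon$. Chen et al. (2026) obtain a lower bound for sketched softmax regression by using boundedness of the optimal predictor. We need neither kind of condition.

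**Spanning subsets.** Our geometric tool combines three known ideas. They are volumetric spanners (Hazan & Karnin, 2016; Bhaskara et al., 2023), their application to tensor powers (Barvinok, 2012), and repeated peeling (Agarwal et al., 2008). Woodruff & Yasuda (2023) use spanning subsets for Huber low-rank approximation. What we add is the use of peeled layers to truncate and damp logits, together with constructions that match the resulting rates.

## 3 FILTRATIONS AND OUTPUT APPROXIMATION

### 3.1 PREDICTION TASK AND CONDITIONAL LAWS

Let $Y$ be an item from a finite catalog, $C$ the generating context and $X$ the model input. Assume that $Y$ and $X$ are independent given $C$. An injective code writes $Y$ as $(A_1,\dots,A_m)$, with prefixes $P_i=(A_1,\dots,A_i)$. A parent $p$ at level $i$ has mass $\rho_i(p)=\mathbb P(P_{i-1}=p)$ and child law

$$q_{i,p}(a\mid c)=\mathbb P(A_i=a\mid C=c,\ P_{i-1}=p).$$

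Parents with one child contribute zero to every risk, gain and tail below. At all other parents we assume, for every possible child,

$$0<\epsilon\le q_{i,p}(a\mid c)\le\eta\le1,\qquad\text{and set}\quad \kappa=\eta/\epsilon,\quad D=1+\log\kappa.\tag{2}$$

Logarithms are natural, and unmarked norms are Euclidean.

### 3.2 GAINS AND PARENTWISE SPECTRA

The gain of level $i$ is $G_i=I(A_i;C\mid P_{i-1})$. For a vector $v$, let $v^\circ$ denote $v$ with its coordinate mean subtracted. The true logits are $\ell_{i,p}(c)=(\log q_{i,p}(\cdot\mid c))^\circ$. Given $P_{i-1}=p$, let their covariance have eigenvalues $\lambda_{i,p,1}\ge\lambda_{i,p,2}\ge\cdots$. Define

$$T_i(k)=\sum_p\rho_i(p)\sum_{j>k}\lambda_{i,p,j},\qquad \tau_i(k)=\frac{T_i(k)}{T_i(0)},\qquad W(k)=\sum_iG_i\tau_i(k),$$

with $0/0=0$. GWT equals $W(k)/I(Y;C)$.

### 3.3 RANK-RESTRICTED PREDICTORS

A rank-$r$ predictor $f$ uses centered logits $\widehat\ell_{i,p}(x)=\beta_{i,p}+V_{i,p}h_{i,p}(x)$, with $h_{i,p}(x)\in\mathbb R^r$. Let $\widehat q_{i,p}$ be their softmax. The item log-loss of $f$ exceeds $\mathrm H(Y\mid C)$ by $\sum_i\mathcal R_i(f)$, where

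$$\mathcal R_i(f)=\mathbb E\,\mathrm{KL}\big(q_{i,P_{i-1}}(\cdot\mid C)\,\|\,\widehat q_{i,P_{i-1}}(\cdot\mid X)\big).$$

For a class $\mathcal M_r$ of such predictors, $\mathrm{App}_r$ is the infimum of this excess. The *unrestricted class* has $X=C$ and allows all biases, matrices and measurable features.

### 3.4 SPECTRAL BOUNDS AT TWO RANKS

Log-loss treats the two signs of a logit error differently. A large underestimate costs only linearly, so a predictor can do much better than the squared tail suggests. The first result limits this advantage.

**Theorem 1(a) (informal: the cost paid by every predictor).** Let $1\le r\le k$ and $s=\lfloor k/r\rfloor$. Under (2) alone,

$$\mathrm{App}_r\ge\frac{W(k)}{88\,\kappa\,\Gamma},\qquad \Gamma=\epsilon^{-1/(2s)}\,(D\sqrt r)^{1-1/s}.\tag{3}$$

A large overestimate can absorb most of the probability mass, so the spectral projection can do much worse than the tail suggests. We repair it by subtracting a context-dependent multiple of one fixed vector. We call the result the *damped projection*.

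**Theorem 1(b) (informal: one spare rank suffices).** Under (2), if $\mathcal M_{k+1}$ realizes the damped rank-$k$ projections, then

$$\mathrm{App}_{k+1}\le2\kappa\,\Delta(k,\kappa)\,W(k).\tag{4}$$

The factor $\Delta$ is explicit. It is $O_k(D^{2k+2})$ for fixed $k$, and $\exp(O_\kappa((k\log k)^{1/3}))$ for fixed $\kappa$ and large $k$.

Appendix A contains the formal statements and proofs. For the unrestricted class, the two parts give

$$\frac{W\big(r\lceil\log(1/\epsilon)\rceil\big)}{146\,\kappa D\sqrt r}\ \le\ \mathrm{App}_r\ \le\ 2\kappa\,\Delta(r-1,\kappa)\,W(r-1).$$

Both multipliers depend only on $r$ and $\kappa$.

## 4 CONTROLLED CONSTRUCTIONS

Fix $\epsilon$ and $\eta$, and use the unrestricted class. Let $\mathrm{Low}(r,k)$ and $\mathrm{Up}(r,k)$ be the infimum and supremum of $\mathrm{App}_r/W(k)$ over all tasks and codes that satisfy (2) and have $W(k)>0$. Subscripts on $\lesssim$ and $\asymp$ list the parameters on which the hidden constants may depend.

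**Theorem 2(a) (the lower constant is optimal).** Let $1\le r\le k$, $s=\lfloor k/r\rfloor$ and $\theta=s+1-k/r\in[1/r,1]$. For $\epsilon\le\epsilon_0(r,k)$ and every $\eta\in[4\epsilon,1]$,

$$\frac1{88\,\kappa\Gamma}\le\mathrm{Low}(r,k)\lesssim_s\frac1{\theta^2\kappa\Gamma}.$$

Thus the logarithmic factor in (3) is necessary, and when $r$ divides $k$, so is the power of $r$. At $\eta=1$ and $k=r$, the optimal constant has order $\epsilon^{3/2}$. The construction clips rank-$r$ logits from below at $s+1$ scales. This creates $(s+1)r$ spectral directions at little cost in KL.

**Theorem 2(b) (the spare rank is necessary).** For fixed $r\ge1$ and $\kappa\ge4$, as $\epsilon\to0$,

$$\mathrm{Up}(r,r)\asymp_{r,\kappa}\frac1{\epsilon\log^2(1/\epsilon)}.$$

**Theorem 2(c) (the upper constant is nearly optimal).** For $1\le k\le r$, $\epsilon\le\epsilon_0(r)$ and $\eta\in[4\epsilon,1]$, we have $\mathrm{Up}(r,k)\gtrsim_r\kappa$. Moreover, for $\kappa=4$ and every sufficiently large $k$, there is an $\epsilon$ with $\mathrm{Up}(k+1,k)\ge\exp(k^{1/3}/9)$.

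Appendix B gives the constructions.

## 5 SCOPE AND LIMITATIONS

Theorem 1(b) requires one more feature than the spectral projection, and that feature is nonlinear in the true logits. A constrained architecture may be unable to compute it. When $\eta$ is of constant order, the upper bound in (1) already has the optimal order in $\epsilon$, by Theorem 2(c).

The results concern worst-case approximation, and the numerical constants are not optimized. They do not address estimation or training. Anonymous (2026) reports better empirical correlations with $k>r$ than with $k=r$. Theorem 1(a) gives such a choice a guarantee, but does not explain those measurements.

## 6 CONCLUSIONS AND FUTURE WORK

A gain-weighted tail bounds the loss of every rank-$r$ predictor from below, with an optimal exponent determined by $\lfloor k/r\rfloor$. In the other direction, one extra rank removes the dependence on alphabet size at fixed $\kappa$. Two gaps remain in (4): a polylogarithmic factor in $\kappa$, and a factor of order $(\log k)^{1/3}$ in the exponent of the rank dependence.

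# A PROOFS

### A.1 Formal statements

Assume (2), and put $\bar\eta=\min\{\eta,1/2\}$.

**Theorem 1(a): lower bound.** For $1\le r\le k$, every rank-$r$ predictor $f$ and every level $i$ satisfy

$$\mathcal R_i(f)\ge\frac{\epsilon\,T_i(k)}{176\,\Gamma}\ge\frac{G_i\tau_i(k)}{88\,\kappa\Gamma},$$

with $\Gamma$ as in (3). If the fitted probabilities are also at least $\epsilon$, then $\mathcal R_i(f)\ge(\epsilon/\bar\eta)\,G_i\tau_i(r)$. Since $\epsilon/\bar\eta\ge2\epsilon$, this includes the lower bound in (1).

**Theorem 1(b): upper bound.** For $k\ge0$, define

$$N_d=2\binom{k+d+1}{d},\qquad \Delta(k,\kappa)=\min_{d\in\{1,2,\dots\}}\Big\{6N_d+\kappa^{(N_d^{1/(2d)}-1)/2}\Big\}.$$

Let $\ell^{(k)}_{i,p}$ be the orthogonal projection of $\ell_{i,p}$ onto the affine space through its conditional mean spanned by the top $k$ covariance eigenvectors. There are fixed vectors $g_{i,p}$ such that the rank-$(k+1)$ predictor $f^\star$ with logits

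$$\ell^{(k)}_{i,p}(C)-\big\|\ell_{i,p}(C)-\ell^{(k)}_{i,p}(C)\big\|^{3/2}\,g_{i,p}^\circ\tag{5}$$

satisfies

$$\mathcal R_i(f^\star)\le\eta\Delta\,T_i(k)\le2\kappa\Delta\,G_i\tau_i(k).$$

Summing over levels gives (3). It also gives (4) whenever one member of $\mathcal M_{k+1}$ produces (5) at all parents from its input $X$.

### A.2 Ingredients

Fix a parent, condition on reaching it, and drop the indices $i,p$. Write $R$, $G$ and $T(k)$ for its risk, gain and tail. Put $\mu=\mathbb E\ell$ and $\bar q=\mathbb Eq$. Linear inequalities between $R$, $G$ and $T$ pass to a whole level by averaging over parents.

**Spectral geometry.** By the Ky Fan principle, $T(k)$ is the least mean squared distance from $\ell$ to an affine subspace of dimension at most $k$. If $\ell'$ is an independent copy of $\ell$, then $\mathbb E(\ell-\ell')(\ell-\ell')^\top$ is twice the covariance. Hence every linear subspace $F$ with $\dim F\le k$ satisfies

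$$T(k)\le\tfrac12\,\mathbb E\operatorname{dist}(\ell-\ell',F)^2.\tag{6}$$

**KL by coordinates.** Put $\psi(t)=e^t-1-t$. For any vector $\delta$,

$$\mathrm{KL}\big(q\,\|\,\mathrm{softmax}(\log q+\delta)\big)=\log\sum_aq_ae^{\delta_a}-\sum_aq_a\delta_a\le\sum_aq_a\psi(\delta_a).\tag{7}$$

Equality holds when $\delta=\log\widehat q-\log q$ for a probability vector $\widehat q$. In that case Taylor's formula gives $q_a\psi(\delta_a)\ge\frac12\min\{q_a,\widehat q_a\}\delta_a^2$. So if $\widehat q$ also has floor $\epsilon$,

$$\mathrm{KL}(q\|\widehat q)\ge\tfrac\epsilon2\|\ell-\widehat\ell\|^2.\tag{8}$$

**Gain and variance.** We claim that

$$\tfrac\epsilon2\,T(0)\le G\le\tfrac{\bar\eta}2\,T(0).\tag{9}$$

The case $\bar\eta=1/2$ is due to Anonymous (2026). The left inequality follows from (8) with $\widehat q=\bar q$.

For the right inequality, first note that $\mathrm{KL}(\bar q\|q)\ge\|q-\bar q\|^2/(2\bar\eta)$. With $\eta$ in place of $\bar\eta$, this holds because $(t\log t)''\ge1/\eta$ on $(0,\eta]$. With $1/2$, it follows from Pinsker's inequality and $\|v\|_1^2\ge2\|v\|^2$ for zero-sum $v$. Next,

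$$\mathbb E[\mathrm{KL}(q\|\bar q)+\mathrm{KL}(\bar q\|q)]=\mathbb E\langle q-\bar q,\log q-\log\bar q\rangle=\mathbb E\langle q-\bar q,\ell-\mu\rangle.$$

Therefore

$$G\le\mathbb E\Big[\langle q-\bar q,\ell-\mu\rangle-\frac{\|q-\bar q\|^2}{2\bar\eta}\Big]\le\frac{\bar\eta}2\,\mathbb E\|\ell-\mu\|^2.$$

**A Huber-type loss.** Define

$$\varphi(t)=\frac{t^2}{2+|t|}=|t|-2+\frac4{2+|t|},\qquad\Phi(z)=\sum_a\varphi(z_a).$$

We have $\psi\ge\varphi$. For $t\ge0$ this follows from $\psi(t)\ge t^2/2$. At $-t$ it is equivalent to $(2+t)e^{-t}\ge2-t$, which follows by differentiation.

The function $\varphi$ is even and convex, with $\varphi(2t)\le4\varphi(t)$. Thus $\Phi(z\pm z')\le2\Phi(z)+2\Phi(z')$. Applying Jensen's inequality to the coordinate mean then gives $\Phi(z^\circ)\le4\Phi(z)$. Finally, $|t|\le2+\varphi(t)$ gives

$$\|z\|^2=\sum_a\varphi(z_a)(2+|z_a|)\le\Phi(z)(4+\Phi(z))\le(2+\Phi(z))^2.\tag{10}$$

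**Lemma 3 (layers).** Let $E\subseteq\mathbb R^B$ be a subspace of dimension at most $u$, where $u\ge1$. Let $d\ge1$ be an integer and $N=2\binom{u+d-1}{d}$. The coordinates can be partitioned into sets $S_1,S_2,\dots$ of size at most $N$ such that

$$|y_a|\le\|y_{S_l}\|_{2d}\qquad\text{for all }y\in E,\ a\in S_n,\ l\le n.$$

**Proof.** We use the determinant argument for volumetric spanners (see Bhaskara et al., 2023) on tensor powers, as in Barvinok (2012). Parametrize $E$ by $y_a=\langle v_a,\xi\rangle$, with $v_a,\xi\in\mathbb R^u$. The vectors $\omega_a=v_a^{\otimes d}$ span a space of dimension at most $N/2$.

If at most $N$ coordinates remain, they form the last layer. Otherwise work in the span of the remaining $\omega_a$. If that span is zero, any partition works. If it is nonzero, choose a set $S$ of $N$ remaining coordinates that maximizes the determinant of $M=\sum_{b\in S}\omega_b\omega_b^\top$. This determinant is positive.

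For a remaining $a\notin S$, put $M'=M+\omega_a\omega_a^\top$ and $t_b=\omega_b^\top M'^{-1}\omega_b$. The $N+1$ numbers $t_b$, $b\in S\cup\{a\}$, sum to at most $N/2$. Deleting $b$ multiplies $\det M'$ by $1-t_b$, so maximality makes $t_a$ the smallest of them. Hence $t_a<1/2$, and

$$\omega_a^\top M^{-1}\omega_a=\frac{t_a}{1-t_a}\le1.$$

This says that $\omega_a\omega_a^\top\preceq M$. Evaluating at $\xi^{\otimes d}$ gives $y_a^{2d}\le\sum_{b\in S}y_b^{2d}$, which also holds trivially for $a\in S$. Take $S$ as the next layer, remove it, and repeat. □

### A.3 Proof of Theorem 1(a)

**Removing the bias.** Take two independent copies of $(C,X)$ at the parent, marking the second by primes. Set

$$x=\ell-\ell',\qquad y=\widehat\ell-\widehat\ell',\qquad z=y-x,\qquad w=\Phi(z).$$

The vector $y$ lies in the column space $E$ of $V$. With $\delta=\log\widehat q-\log q$, we have $z=\delta^\circ-\delta'^\circ$. The properties of $\Phi$ and the equality case of (7) give

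$$\mathbb Ew\le16\,\mathbb E\Phi(\delta)\le16R/\epsilon.\tag{11}$$

The true difference satisfies

$$\|x\|_\infty\le2\log\kappa,\qquad\|x\|^2\le2/\epsilon.\tag{12}$$

The first bound follows from (2). For the second, $\log^2t\le t$ on $[1,\infty)$ gives $\log^2(q_a/q'_a)\le(q_a+q'_a)/\epsilon$. Sum over $a$, and note that centering cannot increase the norm.

**Truncating the first layers.** Apply Lemma 3 to $E$ with $u=r$ and $d=1$. Let $I_n$ be the union of the first $n$ layers, so $|I_n|\le2rn$. Layers after the last are empty. Let $\Pi_n$ set the coordinates in $I_n$ to zero.

Some $l\le n$ has $\Phi(z_{S_l})\le w/n$. For $a\notin I_n$, the lemma together with (10) and (12) gives

$$\begin{aligned}2+|z_a|&\le2+|x_a|+\|x_{S_l}\|+\|z_{S_l}\|\\&\le4+2(1+\sqrt{2r})\log\kappa+w/n\ \le\ 5D\sqrt r+w/n.\end{aligned}$$

Summing $x_a^2$ over $I_n$ and $z_a^2=\varphi(z_a)(2+|z_a|)$ over its complement, we obtain

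$$\|x-\Pi_ny\|^2\le8rD^2n+5D\sqrt r\,w+w^2/n.\tag{13}$$

**Choosing the scales.** Put $b=(\epsilon rD^2)^{-1/s}$. Then

$$\Gamma=D\sqrt{rb}\ge1,\qquad\Gamma^2b^{s-1}=1/\epsilon.$$

With $n_j=\lceil b^j\rceil$, define

$$F=E+\Pi_{n_1}E+\dots+\Pi_{n_{s-1}}E.$$

This subspace does not depend on the two samples, and $\dim F\le sr\le k$. We show that $\operatorname{dist}(x,F)^2\le22\Gamma w$ in each of three cases.

1. If $w\le\Gamma$, use $y\in F$. By (10), $\|z\|^2\le5\Gamma w$.
2. If $w>\Gamma b^{s-1}$, use $0\in F$. By (12), $\|x\|^2\le2\Gamma^2b^{s-1}\le2\Gamma w$.
3. Otherwise $b>1$, and $\Gamma b^{j-1}<w\le\Gamma b^j$ for some $1\le j<s$. Use $\Pi_{n_j}y\in F$. Since $b^j\le n_j\le2b^j$, the three terms in (13) are at most $16\Gamma w$, $5\Gamma w$ and $\Gamma w$.

Now (6) and (11) give $T(k)\le176\,\Gamma R/\epsilon$. Average over parents. By (9),

$$T_i(k)=\tau_i(k)T_i(0)\ge2G_i\tau_i(k)/\bar\eta,$$

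which proves the main claim. With a fitted floor, (8) gives $\mathcal R_i(f)\ge\epsilon T_i(r)/2$, and the same conversion proves the last claim. □

### A.4 Proof of Theorem 1(b)

**The extra direction.** Choose $d$ attaining the minimum in $\Delta$. Write $N=N_d$ and $\Lambda=\kappa^{(N^{1/(2d)}-1)/2}\ge1$. Apply Lemma 3 with $u=k+2$ to the span $E$ of $\mathbf1$, $\mu$ and the top $k$ eigenvectors. Define

$$g_a=n^{-3/4}\qquad\text{for }a\in S_n.$$

Fix a context, and put

$$z=\ell^{(k)}-\ell,\qquad w=\|z\|^2,\qquad\gamma=w^{3/4}g,\qquad\delta=z-\gamma.$$

The predictor (5) outputs $\mathrm{softmax}(\log q+\delta)$.

**Overestimates.** Let $x=\log(q/\sqrt{\epsilon\eta})$, so $\|x\|_\infty\le\frac12\log\kappa$. The vector $y=x+z$ differs from $\ell^{(k)}$ by a multiple of $\mathbf1$, so it lies in $E$. For $a\in S_n$, choose $l\le n$ with $\|z_{S_l}\|^2\le w/n$. Then

$$y_a\le\|x_{S_l}\|_{2d}+\|z_{S_l}\|_{2d}\le\tfrac12N^{1/(2d)}\log\kappa+(w/n)^{1/2}.$$

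We have $\gamma_a=(w/n)^{3/4}$, and $t^{1/2}-t^{3/4}\le4/27$ for $t\ge0$. Consequently

$$q_ae^{\delta_a}=\sqrt{\epsilon\eta}\,e^{y_a-\gamma_a}\le e^{4/27}\eta\Lambda\le2\eta\Lambda.$$

If $\delta_a\ge0$, then $\delta_a\le z_a$, and so

$$q_a\psi(\delta_a)\le\tfrac12q_ae^{\delta_a}\delta_a^2\le\eta\Lambda z_a^2.$$

**Underestimates.** On $[0,\infty)$, the map $t\mapsto\psi(-t)$ is increasing, 1-Lipschitz and at most $t^2/2$. If $\delta_a<0$, then $|\delta_a|\le|z_a|+\gamma_a$. Thus $\psi(\delta_a)$ is at most both $z_a^2+\gamma_a^2$ and $z_a^2/2+\gamma_a$, which gives

$$q_a\psi(\delta_a)\le\eta\big(z_a^2+\min\{\gamma_a,\gamma_a^2\}\big).$$

Each layer has at most $N$ coordinates. Comparing a decreasing sum with its integral,

$$\sum_a\min\{\gamma_a,\gamma_a^2\}\le N\Big[\int_0^w(w/t)^{3/4}dt+\int_w^\infty(w/t)^{3/2}dt\Big]=6Nw.$$

By (7), the KL at this context is at most $\eta(\Lambda+6N)w=\eta\Delta w$. Since $\mathbb Ew=T(k)$, averaging gives $\mathcal R_i(f^\star)\le\eta\Delta T_i(k)$. The left side of (9) gives $T_i(k)\le2G_i\tau_i(k)/\epsilon$, which completes the bound.

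**Size of $\Delta$.** For fixed $k$, take $d=\lceil D^2\rceil$. Then $N_d\le2(d+1)^{k+1}$, and

$$N_d^{1/(2d)}-1=O_k(\log(d+1)/d)=O_k(1/D).$$

Hence $\Delta=O_k(D^{2k+2})$.

For fixed $\kappa$ and large $k$, take $d=\lceil(k/\log^2k)^{1/3}\rceil$. Then $N_d\le(17k/d)^d$, so both $\log N_d$ and $N_d^{1/(2d)}$ are $O((k\log k)^{1/3})$. □

# B CONSTRUCTION DETAILS

### B.1 Two common devices

**Setting the gain.** For $\epsilon\le v\le\eta/4$, define a *swap law*. Two tokens have probabilities $(2v,v)$ or $(v,2v)$, according to an independent fair sign included in the context. The remaining mass is divided among fixed tokens with probabilities in $[\epsilon,2\epsilon]$. This law has logit rank one and $T(0)=\frac12\log^22$. Its gain is $a_0vT(0)$ for an absolute constant $a_0>0$.

Suppose a family of one-parent tasks satisfies (2) and has $T(0)\to0$ as a parameter $\alpha\to0$. Build a two-level tree whose first token is uniform on $\lfloor1/\epsilon\rfloor$ values and independent of the context. Put the given task at one second-level parent and the swap law at all the others.

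The first level has zero gain and zero error. For $r,k\ge1$, the swap parents have zero tail and zero error. By (9), the given task's gain also tends to zero, so $G_2/T_2(0)\to a_0v$. Hence, as $\alpha\to0$,

$$\frac{\mathrm{App}_r}{W(k)}\bigg|_{\rm tree}=\frac{1+o(1)}{a_0v}\cdot\frac{\mathrm{App}_r}{T(k)}\bigg|_{\rm parent}.\tag{14}$$

**Closedness.** Any $r+2$ centered logit vectors produced by one rank-$r$ head are affinely dependent. Affine dependence is preserved under limits.

### B.2 Proof of Theorem 2(a)

The left inequality is Theorem 1(a). In the construction, $o(1)$ refers to $\epsilon\to0$ with $r,k$ fixed. It is uniform in $\eta$ because $1\le D\le1+\log(1/\epsilon)$.

**A nonnegative matrix with a flat inverse.** The Hartley matrix has entries $\cos\frac{2\pi ac}{r+1}+\sin\frac{2\pi ac}{r+1}$ for $0\le a,c\le r$. It is symmetric, its square is $(r+1)I$, and its first row consists of ones. Deleting the first row and column leaves a matrix $Q$ with $Q\mathbf1=-\mathbf1$ and $Q^2=(r+1)I-J$, where $J=\mathbf1\mathbf1^\top$. Direct multiplication gives

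$$U:=\frac{Q+2J}{\sqrt{r+1}},\qquad U^{-1}=\frac{Q+\frac3{2r-1}J}{\sqrt{r+1}}.$$

In particular, $0\le U_{ac}\le4/\sqrt r$ and $|(U^{-1})_{ac}|\le5/\sqrt r$.

**Scales.** Let $b=(\epsilon rD^2)^{-1/s}$. Then $b\to\infty$ and $b\le\epsilon^{-1/s}$. Set

$$n_l=\lceil b^l\rceil,\quad L_l=\frac D{8s}\quad(0\le l<s),\qquad n_s=\Big\lfloor\frac1{16r\epsilon}\Big\rfloor,\quad L_s=\frac18.$$

Put $t_l=L_l\sqrt{rn_l}/5$. Since $1/(r\epsilon)=D^2b^s$,

$$t_l\asymp_sD\sqrt r\,b^{l/2}\quad(0\le l\le s),\qquad t_j/\sqrt{n_{j-1}}\asymp_s\Gamma\quad(1\le j\le s).\tag{15}$$

**The task.** For $0\le l\le s$ and $1\le a\le r$, take $n_l$ tokens of type $(l,a)$. Add padding tokens until there are $B=\lceil1/(2\epsilon)\rceil$ in total. For small $\epsilon$, at least half of the tokens are padding.

Context $(j,c)$, for $0\le j\le s$ and $1\le c\le r$, has probability $\alpha/t_j^2$. A null context has the remaining probability, which is at least $1/2$ for small $\alpha$. Define

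$$y_{(l,a)}(j,c)=-\frac{t_j}{\sqrt{n_l}}(U^{j-l-1})_{ac},\qquad x_{(l,a)}=\max\{y_{(l,a)},-L_l\},\qquad\beta_{(l,a)}=L_l.$$

All three vectors vanish on padding tokens, and $x=y=0$ in the null context. The true law is $\mathrm{softmax}(\beta+x)$. The predictor is $\mathrm{softmax}(\beta+y)$, which has rank $r$ because $U^{j-l-1}=U^{-l-1}U^j$.

The entries of $y$ behave as follows:

- For $l=j$, the bound on $U^{-1}$ gives $|y|\le L_l$.
- For $l>j$, we have $|y|=O_{r,s}(L_lt_j/t_l)$, so $|y|\le L_l$ for small $\epsilon$.
- For $l<j$, nonnegativity of $U$ gives $y\le0$.

Thus $0\le\beta+x\le2L_l$ on type $(l,a)$, and clipping occurs only when $l<j$.

**Floor and ceiling.** For small $\epsilon$, the true softmax normalizer $Z$ satisfies

$$\frac1{2\epsilon}\le Z\le B+\frac{e^{1/4}}{16\epsilon}+(e/\epsilon)^{1/(4s)}\,O_{r,s}(\epsilon^{-1+1/s})\le\frac1\epsilon.$$

Every true probability therefore lies between $\epsilon$ and $2\epsilon(e\kappa)^{1/4}$. The latter is at most $\eta$ because $\kappa\ge4$.

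**Risk.** The error $\delta=y-x$ is nonpositive. Wherever it is nonzero, $|\delta|\le|y|$ and the true probability is $1/Z\le2\epsilon$. The KL is zero in the null context and when $j=0$. For $j\ge1$, (7) and $\psi(\delta)\le|\delta|$ bound it by

$$2\epsilon t_j\sum_{l<j}\sqrt{n_l}\sum_a(U^{j-l-1})_{ac}=(2+o(1))\,\epsilon\,t_j\sqrt{n_{j-1}}\lesssim_s\frac{\epsilon t_j^2}\Gamma.$$

Here the term $l=j-1$ dominates, and the last step uses (15). Averaging over contexts gives

$$\mathrm{App}_r\lesssim_s\alpha r\epsilon/\Gamma.\tag{16}$$

**Tail.** Let $\Xi$ have columns $x(j,c)/t_j$, so $\mathbb Exx^\top=\alpha\Xi\Xi^\top$. Since $x=0$ with probability at least $1/2$, Cauchy–Schwarz gives $\mathrm{Cov}(x^\circ)\succeq\frac12\mathbb Ex^\circ x^{\circ\top}$. Every vector in the range of $\Xi$ is supported on at most half the tokens, so centering retains at least half its squared norm. Therefore

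$$T(k)\ge\frac\alpha4\sum_{n>k}\sigma_n(\Xi)^2.$$

Replace each set of $n_l$ equal rows of $\Xi$ by one row multiplied by $\sqrt{n_l}$, and delete the padding rows. This preserves the singular values. The result is $M+o(1)$, where $M$ has order $(s+1)r$ and blocks

$$M_{lj}=-U^{j-l-1}\quad(l\ge j),\qquad M_{lj}=0\quad(l<j).$$

Indeed, the entries with $l<j$ have magnitude at most $L_l\sqrt{n_l}/t_j\le5t_l/t_j=o(1)$.

The inverse of $M$ has $-U$ on the block diagonal, $I$ immediately below it, and zeros elsewhere. Thus $\|M^{-1}\|_F^2\le17(s+1)r$. Exactly $\theta r$ singular values of $M$ have index above $k$, so Cauchy–Schwarz gives

$$\sum_{n>k}\sigma_n(M)^2\ge\frac{(\theta r)^2}{\|M^{-1}\|_F^2}\ge\frac{\theta^2r}{17(s+1)}.$$

Hence $T(k)\gtrsim_s\alpha\theta^2r$. With (16), this gives $\mathrm{App}_r/T(k)\lesssim_s\epsilon/(\theta^2\Gamma)$. Apply (14) with $v=\eta/4$ and let $\alpha\to0$. □

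### B.3 Proof of Theorem 2(b)

**Upper bound.** At each parent let $w=\|\ell-\ell^{(r)}\|^2$. Predict $\ell^{(r)}$ when $\sqrt w\le\frac12\log(1/\eta)$, and $\mu$ otherwise. This predictor has rank $r$.

In the first case, (7) bounds the KL by $\frac12\eta e^{\sqrt w}w\le\frac12\sqrt\eta\,w$. In the second, $\mathrm{softmax}(\mu)$ normalizes the numbers $\exp(\mathbb E\log q_a)\ge\epsilon$, whose sum is at most one by Jensen's inequality. The KL is then at most $\log\kappa\le4w\log\kappa/\log^2(1/\eta)$. Average, and use the left side of (9).

**Lower bound.** Let $n=\lfloor1/(4\epsilon)\rfloor$ and $b=4\log n$. Use one level, with a token $*$, two groups $\mathcal S_0,\mathcal S_1$ of $n$ tokens each, and $r-1$ further tokens. Put $v=b\mathbf1_*+\mathbf1_{\mathcal S_1}$.

There are $r+1$ equally likely common contexts. Their uncentered logits are $0$, $v/(2b)$, and one half of the indicator of each further token. Let $E$ be the span of these vectors. A rare context has probability $\alpha$, logits $\frac12\mathbf1_{\mathcal S_1}$ and law $q^\bullet$.

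All logits lie in $[0,1/2]$, so all probabilities lie in $[\epsilon,4\epsilon]$ for small $\epsilon$. The rare logits are at distance $b/2$ from $v/2\in E$, and do not lie in $E+\mathbb R\mathbf1$. By (9),

$$0<W(r)\le2\epsilon T(r)\le\alpha\epsilon b^2/2.$$

Consider predictors with risk $O(\alpha)$ along a sequence $\alpha\to0$. Their centered logits converge to the true ones at the common contexts. At the rare context their KL is bounded, so their centered logits are bounded. The common logits are affinely independent, so closedness puts every limit point at the rare context in $E^\circ$. Hence

$$\liminf_{\alpha\to0}\frac{\mathrm{App}_r}\alpha\ge\inf_{y\in E}\mathrm{KL}(q^\bullet\|\mathrm{softmax}(y)).$$

The right side stays bounded away from zero as $n\to\infty$. To see this, compare the masses of $*$, $\mathcal S_0$ and $\mathcal S_1$. Under $q^\bullet$ they are proportional to $(1,n,ne^{1/2})$, and their total tends to one. Under the prediction they are proportional to $(n^{4t},n,ne^t)$, where $t$ is the coefficient of $v$ in $y$. If the KL tended to zero along a sequence, Pinsker's inequality would force both $t\to1/2$ and $n^{4t-1}\to0$. These are incompatible, so $\mathrm{Up}(r,r)\gtrsim_r1/(\epsilon b^2)$. □

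### B.4 Proof of Theorem 2(c)

**Dependence on $\kappa$.** Let $v_0=\min\{\eta/2,1/(2r+6)\}$, and take $r+2$ special tokens. In context $c\in\{1,\dots,r+2\}$, special token $c$ has probability $2v_0$ and the others have $v_0$. Fixed tokens with probabilities in $[\epsilon,2\epsilon]$ carry the remaining mass. Each context except the first has probability $\alpha$. Then $0<T(k)\le T(0)\lesssim_r\alpha$.

Conditioned on the special tokens, these $r+2$ laws depend only on $r$ and have affinely independent centered logits. By closedness, their conditional KLs under any rank-$r$ head sum to at least a positive constant depending on $r$. The chain rule for KL gives $\mathrm{App}_r\gtrsim_r\alpha v_0\gtrsim_r\alpha\eta$. Applying (14) with $v=\epsilon$ proves $\mathrm{Up}(r,k)\gtrsim_r\kappa$.

**Dependence on $k$.** Put $n=\lceil\exp(k^{1/3})\rceil$ and $t=\frac18\sqrt{k/\log n}$. Hoeffding's inequality and a union bound over normalized random sign vectors give unit vectors $v_1,\dots,v_n\in\mathbb R^k$ with

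$$|\langle v_a,v_c\rangle|\le2\sqrt{\log n/k}=\frac1{4t}\qquad(a\ne c).$$

Bhaskara et al. (2023) use the same standard family as an obstruction to $\ell_1$ spanners.

Take one level, $n$ tokens and $n$ equally likely contexts. The logit of token $a$ in context $c$ is $t\langle v_a,v_c\rangle$ for $a\ne c$, and zero for $a=c$. Condition (2) holds with $\epsilon=1/(2n)$ and $\eta=4\epsilon$. Restoring the diagonal gives rank at most $k$, so $T(k)\le t^2$ and $W(k)\le2\epsilon t^2$.

For a rank-$(k+1)$ predictor with risk $R$, form the $n\times n$ matrix $\delta=\log\widehat q-\log q$. By the equality case of (7),

$$w:=\frac1n\sum_{a,c}\psi(\delta_{ac})\le R/\epsilon.$$

The matrix $\delta-tI$ has rank at most $2k+3$. The head contributes $k+1$, the Gram matrix contributes $k$, and the bias and the normalizers contribute one each.

Every principal submatrix of $\delta-tI$ of order $\nu=2k+4$ is therefore singular, and so is not strictly diagonally dominant. Its index set must contain an $a$ with $\delta_{aa}>t-1$, or a pair $a\ne c$ with $|\delta_{ac}|\ge1/\nu$. In the latter case $\psi(\delta_{ac})\ge\varphi(1/\nu)\ge1/(3\nu^2)$. Averaging over a uniformly random index set of size $\nu$ gives, for large $k$,

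$$1\le\frac{\nu w}{\psi(t-1)}+\frac{3\nu^4w}n.$$

Thus $w\ge\exp((1/8-o(1))k^{1/3})$ for every such predictor. In particular $\mathrm{App}_{k+1}>0$, which implies $W(k)>0$ by Theorem 1(b). Finally,

$$\frac{\mathrm{App}_{k+1}}{W(k)}\ge\frac{\exp((1/8-o(1))k^{1/3})}{2t^2}\ge\exp(k^{1/3}/9)$$

for all sufficiently large $k$. □
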